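\documentclass[12pt]{amsproc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}

\begin{document}
\title[Acceleration by Bregman Geometry]
{Accelerating Krasnosel'ski\u{\i}--Mann Iterations by Bregman Geometry on Order Intervals of $L^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Krasnosel'ski\u{\i}--Mann (KM) iteration for nonexpansive maps cannot beat the worst-case residual $N^{-1/2}$, whatever its step-sizes. We show that a time-varying Bregman geometry removes this barrier, with constant step-size $\frac12$ and without anchoring or momentum, for nonexpansive self-maps of an order interval in $L^p$, $1<p<\infty$. After the interval is normalized, the method replaces the arithmetic mean of $x_n$ and $Tx_n$ by their pointwise power mean of exponent $q_n$. For slowly varying exponents that start and end at $2$, the worst-case final residual has exact order $(\sum_{n<N}q_n)^{-1/2}$. One schedule, depending only on $N$, gives the optimal order $1/N$ for all these $p$, uniformly in the dimension. On balls of $L^\infty$, an increasing schedule gives $O(1/n)$ at every iterate and preserves Fej\'er monotonicity. A matching lower bound for smooth separable geometries shows that no fixed kernel of this kind improves on $N^{-1/2}$.
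\end{abstract}

\maketitle

\section{Introduction}
Let $T$ be a nonexpansive self-map of a bounded convex set in a Banach space. The basic method for reducing the residual $\|x-Tx\|$ is the Krasnosel'ski\u{\i}--Mann (KM) iteration \cite{Kra,Mann},
\begin{equation}\label{eq:KM}
x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n .
\end{equation}
With a constant step-size in $(0,1)$, its residual after $N$ steps is $O(N^{-1/2})$ in every normed space \cite{BB,CSV}. No choice of step-sizes gives a better worst-case order \cite{CC}.

The optimal order is $1/N$ \cite{CC,PR}. It is attained by Halpern's iteration \cite{Hal,SS,Lieder}, by inertial methods in Hilbert spaces \cite{Kim,BN}, and by the dual Halpern iteration and its refinements \cite{YKSR,LWR,Lee}. Each of these methods pulls the iterate towards an anchor or reuses earlier iterates. None forms the new point simply as a mean of $x_n$ and $Tx_n$.

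Recently, Hashemi Sababe and Lotfali Ghasab \cite{HL} proposed to keep the two-point mean and change the geometry in which it is taken. Without noise, their adaptive Bregman-KM iteration is
\begin{equation}\label{eq:BKM}
\nabla\vartheta_n(x_{n+1})=(1-\alpha_n)\nabla\vartheta_n(x_n)+\alpha_n\nabla\vartheta_n(Tx_n),
\end{equation}
where the $\vartheta_n$ are Legendre functions. They associate with the geometry a rate exponent between $\frac12$ and $1$, and suggest that varying $\vartheta_n$ might accelerate the method. The bounds they state, which concern an averaged Bregman residual, all decay more slowly than $N^{-1/2}$. The difficulty is that $T$ is nonexpansive for the norm, while the mean is taken in other coordinates. Work on Bregman fixed-point methods usually avoids this mismatch by assuming that $T$ is compatible with the Bregman distance, as in \cite{BCW}.

We prove that geometry alone does accelerate KM, up to the optimal order. We work on an order interval of $L^p$, normalized to $K=\{1\le x\le2\}$ over a probability space. This covers every box in $\mathbb R^d$ with an $\ell^p$ norm, $1<p<\infty$, including the Euclidean norm. With power kernels and $\alpha_n=\frac12$, iteration \eqref{eq:BKM} becomes
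\begin{equation}\label{eq:PKM}
x_{n+1}=\Bigl(\frac{x_n^{q_n}+(Tx_n)^{q_n}}2\Bigr)^{1/q_n},
\end{equation}
with all operations pointwise. Put $Q_N=\sum_{n<N}q_n$. There are three main results.

First, let $1<p<\infty$. If the exponents vary slowly and start and end at $2$, then $\|x_N-Tx_N\|_p\le C_pQ_N^{-1/2}$ for every nonexpansive $T\colon K\to K$ (Theorem~\ref{thm:main}). In particular,
\[
q_n=2+\frac{\min\{n,N-n\}^2}{N}\qquad\text{gives}\qquad \|x_N-Tx_N\|_p\le\frac{C_p}N .
\]
This schedule does not depend on $T$, on $p$ or on the dimension. Second, for $p=\infty$ the horizon need not be known: $q_n=2+n/400$ gives $O(1/n)$ at every iterate, and the distance to each fixed point never increases (Theorem~\ref{thm:sup}). Third, the order $Q_N^{-1/2}$ is exact for each of these schedules. The lower bound applies to all smooth separable geometries and all step-sizes, and it quantifies how far from quadratic a geometry must become in order to accelerate (Theorem~\ref{thm:lower}).

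The mechanism is that a power mean does not commute with translations. If both arguments are shifted by a small amount, the mean moves by slightly less. The relative loss is of order $qr^2$ when the arguments differ by $r\le1/q$. This damps the residual at a rate proportional to $q$, and $q$ may be raised to order $1/r$ as the residual falls. For $p<\infty$ the iteration is not Fej\'er monotone, and we capture the damping by an energy that does not involve any fixed point.

Halpern's iteration has much smaller constants than those proved here, and it works on arbitrary convex sets. What is new, to our knowledge, is that the iteration \eqref{eq:BKM} can attain the same order, together with the exact dependence of its rate on the geometry. We take the iteration and the question from \cite{HL}, but use none of its theorems; see Example~\ref{ex:bias}.

\medskip
Section~\ref{sec:prelim} collects estimates for power means. The energy is constructed in Section~\ref{sec:energy} and yields the residual bounds in Section~\ref{sec:rates}. Section~\ref{sec:ext} treats the supremum norm and noisy evaluations. Section~\ref{sec:lower} gives the worst-case examples, and Section~\ref{sec:conclusion} lists open questions.

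\section{Preliminaries}\label{sec:prelim}

Let $(\Omega,\mu)$ be a probability space, let $1<p\le\infty$, and set
\[
K=\{x\in L^p(\mu):1\le x\le2\ \text{a.e.}\}.
\]
This set has diameter $1$. For $p<\infty$, every order interval $[f,g]$ of a space $L^p(\nu)$ with diameter $D=\|g-f\|_p>0$ has this form after a change of variables. Indeed, take $\Omega=\{g>f\}$ and $d\mu=D^{-p}(g-f)^p\,d\nu$. Then $z\mapsto1+(z-f)/(g-f)$ maps $[f,g]$ onto $K$ and divides distances by $D$. For $p=\infty$, every closed ball is a translated multiple of $K$. In both cases our residual bounds transfer after multiplication by the diameter.

We write $A\lesssim B$ if $A\le CB$ with $C$ depending at most on $p$, and $A\asymp B$ if also $B\lesssim A$.

\begin{Definition}[Power mean]
For real $x,y>0$ and $q\ge2$, the \emph{power mean} and the \emph{step} are
\[
M_q(x,y)=\Bigl(\frac{x^q+y^q}2\Bigr)^{1/q},\qquad h_q(x,y)=M_q(x,y)-x .
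\]
When the arguments are clear we write $M$ and $h$, and set
\[
s=\frac{y^q-x^q}{y^q+x^q},\qquad a=\partial_xM,\qquad b=\partial_yM,\qquad \omega=1-a-b .
\]
\end{Definition}

Thus $(x/M)^q=1-s$ and $(y/M)^q=1+s$, while
\begin{equation}\label{eq:ab}
a=\tfrac12(x/M)^{q-1}=\tfrac12(1-s)^{1-1/q},\qquad b=\tfrac12(1+s)^{1-1/q}\in(0,2^{-1/q}).
\end{equation}
The quantity $\omega$ is the loss under translation. That it is nonnegative is a classical consequence of Minkowski's inequality. We need a quantitative form.

\begin{Lemma}[Power-Mean Estimates]\label{lem:mean}
Let $x,y>0$ and $q\ge2$.
\begin{enumerate}
\item[(i)] We have $\omega\ge s^2/(4q)$ and $0\le\partial_qM\le Ms^2/q^2$.
\item[(ii)] We have $\dfrac{q|h|}{M+q|h|}\le|s|\le\dfrac{2q|h|}M$. If $h\ge0$, then $s\le qh/M$.
\item[(iii)] If $z$ lies between $(x+y)/2$ and $y$, then
\[
\tfrac14|h_q(x,y)|\le|h_q(x,z)|\le|h_q(x,y)|.
\]
\item[(iv)] Let $x,y\in[1,2]$. If $q|h|\le\frac12$, then $|y-x|\le5|h|$. In all cases $|h|\ge\frac15\min\{|y-x|,1/q\}$.
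\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Put $\beta=1-1/q\in[\frac12,1)$. By \eqref{eq:ab}, $a+b=\sum_{k\ge0}\binom{\beta}{2k}s^{2k}$, and every coefficient with $k\ge1$ is negative. Hence $\omega\ge\frac12\beta(1-\beta)s^2\ge s^2/(4q)$. Differentiation gives
\[
\partial_q\log M=\frac{(1+s)\log(1+s)+(1-s)\log(1-s)}{2q^2}.
\]
This is nonnegative by convexity of $t\log t$, and at most $s^2/q^2$ because $\log(1+t)\le t$.

(ii) With $t=h/M$ we have $s=1-(1-t)^q$. If $t\ge0$, use $1-qt\le(1-t)^q\le1/(1+qt)$. If $t<0$, then $q|t|\le|s|\le q|t|(1+|t|)^{q-1}\le2q|t|$, since $(1+|t|)^q=1-s<2$.

(iii) The function $h_q(x,\cdot)$ is increasing and convex, with slope less than $1$. At $x$ it vanishes and has slope $\frac12$. If $y>x$, then $h_q(x,z)\ge(z-x)/2\ge(y-x)/4\ge h_q(x,y)/4$. If $y<x$, convexity gives $h_q(x,z)\le\frac12h_q(x,y)<0$. The upper bound follows from monotonicity.

(iv) If $y\ge x$, then $y-x\le2h$. If $y<x$, put $t=|h|/x$, so that
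\[
1-y/x=F(t):=1-\bigl(2(1-t)^q-1\bigr)^{1/q}.
\]
The function $F$ is convex, being the inverse of an increasing concave function, and $F(0)=0$. At $t_0=1/(2q)$ we have $(1-t_0)^q\ge9/16$. Hence $F(t_0)\le1-8^{-1/q}\le(\log8)/q\le5t_0$. If $q|h|\le\frac12$, then $t\le t_0$, so $F(t)\le5t$. This proves the first assertion, and the second follows.
\end{proof}

\section{The Power-Mean Algorithm and Its Energy}\label{sec:energy}

Throughout this section and the next, $1<p<\infty$.

\begin{Definition}[Power-mean KM iteration]
Given $T\colon K\to K$, a point $x_0\in K$ and exponents $q_n\ge2$, the \emph{power-mean KM} iterates are $x_{n+1}=M_{q_n}(x_n,Tx_n)$, as in \eqref{eq:PKM}.
\end{Definition}

At each point of $\Omega$, the value of $x_{n+1}$ lies between those of $x_n$ and $Tx_n$. So the iterates stay in $K$, and every fixed point is stationary.

To identify this iteration with \eqref{eq:BKM}, choose a kernel $\varphi_n$ whose derivative is continuous and strictly increasing, equals $t^{q_n}$ on $[1,2]$, and equals $|t|^{p-2}t$ for large $|t|$. Then $\vartheta_n(x)=\int\varphi_n(x)\,d\mu$ is finite, strictly convex, G\^ateaux differentiable and supercoercive on $L^p(\mu)$, hence Legendre. Its gradient is $\varphi_n'\circ x$, so \eqref{eq:BKM} with $\alpha_n=\frac12$ is \eqref{eq:PKM}. When $\Omega$ is finite one can simply take $\varphi_n(t)=|t|^{q_n+1}/(q_n+1)$.

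Fix a horizon $N\ge1$ and write $\xi_n=(q_{n+1}-q_n)^2/q_n$. Our assumptions are:
\begin{itemize}
\item[(A1)] $T\colon K\to K$ is nonexpansive for $\|\cdot\|_p$, and $x_0\in K$.
\item[(A2)] $q_0,\dots,q_N\ge2$, and $|q_{n+1}-q_n|\le1$ for $n<N$.
\item[(A3)] $q_0=q_N=2$ and $\sum_{n<N}\xi_n\le10$.
\end{itemize}

\begin{example}[Failure of Fej\'er Monotonicity]
Let $\Omega$ consist of two points of equal mass, and let $T$ exchange the coordinates. The point $x=(1,2)$ is at distance $2^{-1/p}$ from the fixed point $(1,1)$. The distance of $M_q(x,Tx)$ from $(1,1)$ is $M_q(1,2)-1$, which tends to $1$ as $q\to\infty$. So a step can increase the distance to a fixed point.
\end{example}

We therefore use a different energy. Split the scalar residual $y-x$ into the step $h=M_q(x,y)-x$ and the \emph{lag} $\ell=y-M_q(x,y)$. For fixed $x$ and $q$, the lag has derivative $1-b>1-2^{-1/q}$ in $y$, and it ranges over $(-2^{-1/q}x,\infty)$. We may thus regard the step as a function of the lag,
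\[
h=\sigma_q(x,\ell).
\]
This function is smooth in $(q,x,\ell)$, increases with $\ell$, and has the sign of $\ell$.

\begin{Definition}[Energy]
Let $j(t)=p|t|^{p-1}\operatorname{sgn}t$ be the derivative of $|t|^p$. Set
\[
G_q(x,\ell)=\int_0^\ell j\bigl(\sigma_q(x,t)\bigr)\,dt,\qquad
e_q(x,y)=\int_x^y j\bigl(h_q(x,z)\bigr)\,dz .
\]
\end{Definition}

Integrating a monotone nonlinearity to obtain an energy is the idea behind Lur'e-type Lyapunov functions in absolute stability theory \cite[Chapter~7]{Khalil}. Here the nonlinearity also depends on the position $x$, and this dependence produces the decay.

The function $G_q(x,\cdot)$ is nonnegative and convex. Since $dy=dh+d\ell$,
\begin{equation}\label{eq:split}
e_q(x,y)=|h|^p+G_q(x,\ell).
\end{equation}
Lemma~\ref{lem:mean}(iii) and the bound $|h_q(x,z)|\le|z-x|$ give
\begin{equation}\label{eq:size}
e_q(x,y)\asymp|y-x|\,|h|^{p-1},\qquad e_q(x,y)\le|y-x|^p .
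\end{equation}

The next lemma is the central estimate. Moving the base point from $x$ to the mean, with the lag held fixed, lowers $G$. The net cost of changing the exponent at the same time is only quadratic in the change.

\begin{Lemma}[Scalar Dissipation]\label{lem:scalar}
There are $c_1\in(0,1]$ and $C_1>0$, depending only on $p$, with the following property. Let $x,y\in[1,2]$ and $q,q'\ge2$, with $\Delta=q'-q\in[-1,1]$. Put $m=M_q(x,y)$, $\ell=y-m$ and $e=e_q(x,y)$. Then $G_{q'}(m,\ell)$ is defined, and
\[
G_{q'}(m,\ell)\le G_q(x,\ell)+\frac eq\Bigl(C_1\Delta^2-c_1\min\{1,qe^{1/p}\}^2\Bigr).
\]
\end{Lemma}

\begin{proof}
Assume $y\ne x$, since otherwise both sides vanish, and put $v=m-x$. By Lemma~\ref{lem:mean}(iv) and \eqref{eq:size},
\[
\min\{1,q|v|\}\ge\tfrac15\min\{1,q|y-x|\}\ge\tfrac15\min\{1,qe^{1/p}\}.
\]
It therefore suffices to prove the inequality with $|v|$ in place of $e^{1/p}$.

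For $\tau\in[0,1]$ put $x_\tau=x+\tau v\in[1,2]$ and $q_\tau=q+\tau\Delta$. Then $q_\tau\ge2$ and $q/2\le q_\tau\le2q$. If $\ell<0$, then $x_\tau\ge m$ and $|\ell|\le m-1\le m/2<2^{-1/q_\tau}x_\tau$. Hence
\[
g(\tau):=G_{q_\tau}(x_\tau,\ell)
\]
is defined on $[0,1]$. We must estimate $g(1)-g(0)$.

Fix $t\ne0$ between $0$ and $\ell$, possibly $t=\ell$. Write $\sigma=\sigma_{q_\tau}(x_\tau,t)$ and $M=x_\tau+\sigma$, so that $M=M_{q_\tau}(x_\tau,M+t)$. We evaluate $a,b,\omega,s$ and $\partial_qM$ at these arguments. Differentiating in $\tau$ gives
\begin{equation}\label{eq:flow}
\frac{dM}{d\tau}=\frac{av+\Delta\,\partial_qM}{1-b},\qquad
\frac{d\sigma}{d\tau}=\frac{-\omega v+\Delta\,\partial_qM}{1-b}.
\end{equation}
We have $a+\omega=1-b$, and $\partial_qM\le4M\omega/q_\tau$ by Lemma~\ref{lem:mean}(i). Thus $dM/d\tau\le1+2M$. Since $M\le2$ at $\tau=0$, Gr\"onwall's inequality gives $M\le25$ throughout. Also $M\ge2^{-1/q_\tau}x_\tau\ge\frac12$. It follows that $\partial_qM\le\kappa\omega/q$ with $\kappa=200$. As $\sigma$ has the sign of $v$, we obtain
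\begin{equation}\label{eq:abs}
\frac{d|\sigma|}{d\tau}=-\frac{\omega}{1-b}\bigl(|v|+\theta\bigr),\qquad
|\theta|\le\frac{\kappa|\Delta|}q,\qquad 0<\frac\omega{1-b}\le1 .
\end{equation}

\emph{Case 1: $q|v|\ge2\kappa|\Delta|$.} Here $\frac12|v|\le|v|+\theta\le\frac32|v|$, so $|\sigma|$ decreases in $\tau$ for every $t$. Put $v_\tau=\sigma_{q_\tau}(x_\tau,\ell)$ and $y_\tau=x_\tau+v_\tau+\ell$. For $\tau\le\frac13$, equation \eqref{eq:abs} gives
\[
\tfrac12|v|\le|v_\tau|\le|v|,\qquad |y_\tau-x_\tau|=|v_\tau|+|\ell|\ge\tfrac12|y-x| .
\]
Let $I_\tau$ be the interval with endpoints $x_\tau$ and $y_\tau$. Integrate the nonnegative function $-\frac{d}{d\tau}\bigl(p|\sigma|^{p-1}\bigr)$ in $\tau$ and $t$. Substitute $t=z-M_{q_\tau}(x_\tau,z)$, so that $dt=(1-b)\,dz$. By Tonelli's theorem,
\[
g(0)-g(1)\ge\frac{p(p-1)|v|}2\int_0^{1/3}\!\!\int_{I_\tau}|h_{q_\tau}(x_\tau,z)|^{p-2}\,\omega\,dz\,d\tau .
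\]
On the half of $I_\tau$ adjacent to $y_\tau$, Lemma~\ref{lem:mean}(iii) gives $|v|/8\le|h_{q_\tau}(x_\tau,z)|\le|v|$. On the same half, parts (i) and (ii) of that lemma, with $M\le25$, give $\omega\gtrsim q^{-1}\min\{1,q|v|\}^2$. Therefore, by \eqref{eq:size},
\[
g(0)-g(1)\gtrsim\frac{|y-x|\,|v|^{p-1}}q\min\{1,q|v|\}^2\gtrsim\frac eq\min\{1,q|v|\}^2 .
\]

\emph{Case 2: $q|v|<2\kappa|\Delta|$.} At $\tau=0$ we have $|\sigma|\le|v|$. So \eqref{eq:abs} gives $|\sigma|\le3\kappa|\Delta|/q$ for all $\tau$ and $t$. Since $M/x_\tau\le1+|\sigma|$, formula \eqref{eq:ab} yields
\[
1-b\ge a\ge\tfrac12\exp(-q_\tau|\sigma|)\gtrsim1 .
\]
By Lemma~\ref{lem:mean}(i) and (ii), $\partial_qM\le4\sigma^2/M\le8\sigma^2$. Now \eqref{eq:flow} gives
\[
\frac{d|\sigma|}{d\tau}\le\frac{|\Delta|\,\partial_qM}{1-b}\lesssim|\Delta|\,\sigma^2\lesssim\frac{\Delta^2}q|\sigma| .
\]
Hence $g(1)\le\exp(C\Delta^2/q)\,g(0)$, with $C$ depending only on $p$. Since $\Delta^2/q\le\frac12$ and $g(0)\le e$, we get $g(1)-g(0)\lesssim e\Delta^2/q$. In this case $\min\{1,q|v|\}^2\le4\kappa^2\Delta^2$, so the negative term can be included by enlarging $C_1$.
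\end{proof}

We state the integrated estimate for arbitrary inputs $y_n$, so that it also covers noisy evaluations.

\begin{Lemma}[One-Step Energy Decrease]\label{lem:descent}
Assume \textup{(A2)}. Let $x_0,y_0,\dots,y_N\in K$ and $x_{n+1}=M_{q_n}(x_n,y_n)$. Put
\[
v_n=x_{n+1}-x_n,\qquad \ell_n=y_n-x_{n+1},\qquad \En_n=\int e_{q_n}(x_n,y_n)\,d\mu .
\]
For $n<N$ put $\Gamma_n=\int G_{q_{n+1}}(x_{n+1},\ell_n)\,d\mu\ge0$. Then, for $n<N$ and $0<\lambda\le1/q_n$,
\begin{align}
\En_{n+1}&\le\|y_{n+1}-y_n\|_p^p+\Gamma_n,\label{eq:supply}\\
\|v_n\|_p^p+\Gamma_n&\le(1+C_1\xi_n)\En_n-c_1q_n\lambda^2(\En_n-\lambda^p).\label{eq:diss}
\end{align}
\end{Lemma}

\begin{proof}
We have $y_{n+1}-y_n=v_{n+1}+\ell_{n+1}-\ell_n$. At almost every point, $j(v_{n+1})$ is both the derivative of $|\cdot|^p$ at $v_{n+1}$ and the derivative of $G_{q_{n+1}}(x_{n+1},\cdot)$ at $\ell_{n+1}$. Both functions are convex, so
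\begin{align*}
|y_{n+1}-y_n|^p&\ge|v_{n+1}|^p+j(v_{n+1})(\ell_{n+1}-\ell_n)\\
&\ge|v_{n+1}|^p+G_{q_{n+1}}(x_{n+1},\ell_{n+1})-G_{q_{n+1}}(x_{n+1},\ell_n).
\end{align*}
Integrating and using \eqref{eq:split} proves \eqref{eq:supply}.

For $e\ge0$ and $0<\lambda\le1/q$,
\[
e\min\{1,qe^{1/p}\}^2\ge q^2\lambda^2(e-\lambda^p).
\]
Indeed, the minimum is at least $q\lambda$ when $e\ge\lambda^p$, and otherwise the right side is negative. Insert this in Lemma~\ref{lem:scalar}, add $|v_n|^p$ and integrate. By \eqref{eq:split} and $\mu(\Omega)=1$, the result is \eqref{eq:diss}.
\end{proof}

\section{Non-Asymptotic Residual Bounds in $L^p$ Spaces}\label{sec:rates}

Nonexpansiveness links the two inequalities of Lemma~\ref{lem:descent}, and solving the resulting recursion gives the main theorem. Recall that $Q_n=\sum_{k<n}q_k$.

\begin{Theorem}[Residual Bound]\label{thm:main}
Let $1<p<\infty$. There is a constant $C_p$, depending only on $p$, such that under \textup{(A1)--(A3)} the power-mean KM iterates satisfy
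\[
\|x_N-Tx_N\|_p\le\frac{C_p}{\sqrt{Q_N}} .
\]
\end{Theorem}

\begin{proof}
We first choose the levels $\lambda$. Put $\eta=c_1/p\le1$ and define
\[
u_0=4,\qquad u_{n+1}=(u_n+\eta q_n)(1+2\xi_n/\eta),\qquad \lambda_n=u_n^{-1/2}.
\]
With $\Delta=q_{n+1}-q_n$, the inequality $2\Delta\le\eta+\Delta^2/\eta$ gives
\[
q_{n+1}^2\le q_n^2+\eta q_n+(q_n/\eta+1)\Delta^2\le q_n^2+\eta q_n+(2\xi_n/\eta)\,q_n^2 .
\]
By induction $q_n^2\le u_n$, that is, $\lambda_n\le1/q_n$. By (A3),
\[
\eta Q_n\le u_n\le\exp(20/\eta)\,(4+\eta Q_n),
\]
so $\lambda_n\asymp Q_n^{-1/2}$ for $1\le n\le N$.

We claim that, with $C_2=2C_1/p+1/\eta$, for every $B\ge2$ and $n<N$,
\begin{equation}\label{eq:propagate}
\En_n^{1/p}\le B\lambda_n\quad\Longrightarrow\quad
\bigl(\|v_n\|_p^p+\Gamma_n\bigr)^{1/p}\le B\exp(C_2\xi_n)\,\lambda_{n+1}.
\end{equation}
Put $\theta_n=c_1q_n\lambda_n^2\le1$. By \eqref{eq:diss} and $B^p\ge2$,
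\begin{align*}
\|v_n\|_p^p+\Gamma_n&\le(1+C_1\xi_n-\theta_n)B^p\lambda_n^p+\theta_n\lambda_n^p\\
&\le(1+C_1\xi_n-\tfrac12\theta_n)B^p\lambda_n^p
\le(1+2C_1\xi_n)(1-\tfrac12\theta_n)B^p\lambda_n^p .
\end{align*}
Since $1-\frac12\theta_n\le(1+\eta q_n\lambda_n^2)^{-p/2}$, we also have
\[
(1-\tfrac12\theta_n)\lambda_n^p\le(u_n+\eta q_n)^{-p/2}=(1+2\xi_n/\eta)^{p/2}\lambda_{n+1}^p .
\]
This proves \eqref{eq:propagate}, for arbitrary inputs $y_n\in K$.

Now take $y_n=Tx_n$. By (A1), $\|y_{n+1}-y_n\|_p\le\|v_n\|_p$, so \eqref{eq:supply} gives $\En_{n+1}\le\|v_n\|_p^p+\Gamma_n$. By \eqref{eq:size}, $\En_0^{1/p}\le1=2\lambda_0$. Repeated use of \eqref{eq:propagate} yields
\[
\En_N^{1/p}\le2\exp(10C_2)\,\lambda_N\lesssim Q_N^{-1/2}.
\]

Finally, $q_N=2$. For $x,y\in[1,2]$, Lemma~\ref{lem:mean}(iv) gives $|h_2(x,y)|\ge|y-x|/10$. Hence $e_2(x,y)\gtrsim|y-x|^p$ by \eqref{eq:size}, and $\|x_N-Tx_N\|_p\lesssim\En_N^{1/p}$.
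\end{proof}

\begin{Corollary}[Every Exponent from $1/2$ to $1$]\label{cor:rates}
Let $1<p<\infty$ and $\beta\in[\frac12,1]$. Under \textup{(A1)}, the schedule
\[
q_n=2+N^{2\beta-3}\min\{n,N-n\}^2,\qquad 0\le n\le N,
\]
gives $\|x_N-Tx_N\|_p\lesssim N^{-\beta}$. In particular, $\beta=1$ gives the order $1/N$.
\end{Corollary}

\begin{proof}
Put $\rho=N^{2\beta-2}\le1$ and $k_n=\min\{n,N-n\}$, so that $q_n=2+\rho k_n^2/N$. Then $|q_{n+1}-q_n|\le\rho(k_n+k_{n+1})/N\le1$, and
\[
\xi_n\le\frac{\rho^2(2k_n+1)^2}{N^2q_n}\le\frac{\rho^2(8k_n^2+2)}{N^2q_n}\le\frac{8\rho}N+\frac{\rho^2}{N^2}\le\frac9N .
\]
So (A2) and (A3) hold. Moreover $Q_N\asymp N+\rho N^2\asymp N^{2\beta}$.
\end{proof}

The corollary holds from every starting point. Concatenating the schedules with $\beta=1$ and $N=1,2,4,\dots$ therefore gives one infinite schedule whose residual is $O(1/n)$ at all times $n=2^k-1$.

\section{Extensions: Supremum Norm and Noisy Evaluations}\label{sec:ext}

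In the supremum norm, the natural norm for dynamic programming operators, the exponent need not return to $2$. We then obtain a bound at every iterate, with explicit constants. The proof uses a different monotone quantity, $\|x_{n+1}-x_n\|_\infty^{-1}+q_n$.

\begin{Theorem}[Supremum Norm]\label{thm:sup}
Let $T\colon K\to K$ be nonexpansive for $\|\cdot\|_\infty$, and let $x_0\in K$. Suppose that $q_0=2$ and $0\le q_{n+1}-q_n\le1/400$ for all $n$. Then
\[
\|x_n-Tx_n\|_\infty\le\frac{40}{\sqrt{Q_n}}\qquad(n\ge1).
\]
For $q_n=2+n/400$ we have $\|x_n-Tx_n\|_\infty\le1000/n$. For each of these schedules, $\|x_n-x^*\|_\infty$ is nonincreasing for every fixed point $x^*$.
\end{Theorem}

\begin{proof}
The last assertion holds because $x_{n+1}$ lies pointwise between $x_n$ and $Tx_n$. Once an iterate is a fixed point, all later residuals vanish, so we consider only the iterates before that time. Put $d_n=\|x_{n+1}-x_n\|_\infty\in(0,1)$ and $W_n=1/d_n+q_n$.

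\emph{One step with the exponent frozen.} Write $q=q_n$ and $d=d_n$, and put $\tilde d=\|h_q(x_{n+1},Tx_{n+1})\|_\infty$. At a point of $\Omega$, let $x,y,m,y'$ be the values of $x_n,Tx_n,x_{n+1},Tx_{n+1}$, and let $g=h_q(m,y')$. Almost everywhere, $|m-x|\le d$ and $|y'-y|\le d$.

If $g>0$, let $f(\tau)=M_q(m-\tau,y'-\tau)$; then $f(d)\le M_q(x,y)=m$. If $g<0$, let $f(\tau)=M_q(m+\tau,y'+\tau)$; then $f(d)\ge m$. In either case $f$ is monotone, $f(0)=m+g$, and $|f'|=1-\omega\le1$. So $f(\tau_0)=m$ for some $\tau_0\le d$. On $[0,\tau_0]$ we have $f\le2$, and the distance between the mean and its first argument is at least $|g|$. Lemma~\ref{lem:mean}(i) and (ii) give
\[
|g|=\int_0^{\tau_0}(1-\omega)\,d\tau\le d\Bigl(1-\frac{qg^2}{4(2+q|g|)^2}\Bigr).
\]
By continuity, the same inequality holds with $\tilde d$ in place of $|g|$. With $w=1/d$ and $\tilde w=1/\tilde d$, it reads
\[
\tilde w-w\ge\frac{q\tilde w}{4(2\tilde w+q)^2}.
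\]
If $4w\ge q$, then also $4\tilde w\ge q$, and
\begin{equation}\label{eq:gain}
(\tilde w+q)^2-W_n^2\ge\frac{q\tilde w(\tilde w+2q)}{4(2\tilde w+q)^2}\ge\frac q{16}.
\end{equation}

\emph{Raising the exponent.} Where $h_q(m,y')<0$, raising $q$ decreases its absolute value. Where it is positive, Lemma~\ref{lem:mean} gives $\partial_qh\le h^2/M\le h^2$, that is, $\partial_q(1/h)\ge-1$. Hence $1/d_{n+1}\ge\tilde w-(q_{n+1}-q_n)$, which says that $W_{n+1}\ge\tilde w+q_n$.

\emph{Induction.} We claim that $W_n^2\ge9+Q_n/16$. This holds for $n=0$. The bound on the increments gives $q_n^2\le4+Q_n/199$. So the claim at $n$ implies $W_n\ge\frac32q_n$, and thus $4w\ge q_n$. Then \eqref{eq:gain} gives the claim at $n+1$.

If $Q_n\ge1600$, then $9q_n^2\le36+9Q_n/199\le9+Q_n/16$, so $W_n\ge3q_n$. Consequently
\begin{equation}\label{eq:small}
q_nd_n\le\tfrac12,\qquad d_n\le\frac3{2W_n}\le\frac6{\sqrt{Q_n}} .
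\end{equation}
By Lemma~\ref{lem:mean}(iv), the residual is at most $5d_n\le30/\sqrt{Q_n}$. If $Q_n<1600$, it is at most $1\le40/\sqrt{Q_n}$. For the linear schedule and $n\ge800$, \eqref{eq:small} bounds the residual by $5/(2q_n)\le1000/n$. For $n<800$ this bound is trivial.
\end{proof}

\begin{Corollary}[Convergence of the Iterates]
Assume the hypotheses of Theorem~\ref{thm:sup}. If $\Omega$ is finite, then $x_n$ converges to a fixed point. For any $\Omega$, if $T$ is a contraction with factor $\gamma<1$ and fixed point $x^*$, then
\[
\|x_{n+1}-x^*\|_\infty\le\Bigl(1-\frac{1-\gamma}5\Bigr)\|x_n-x^*\|_\infty\qquad(n\ge800).
\]
\end{Corollary}

\begin{proof}
In finite dimension there is a cluster point. It is fixed because the residuals tend to zero, and the distance to it is nonincreasing. For $n\ge800$ we have $Q_n\ge1600$. By \eqref{eq:small} and Lemma~\ref{lem:mean}(iv), $x_{n+1}$ is then a pointwise convex combination of $x_n$ and $Tx_n$, with weight at least $\frac15$ on $Tx_n$.
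\end{proof}

We now return to $p<\infty$ and place noise inside the mean, as in \cite{HL}. Let $\Pi_K$ denote pointwise truncation to $[1,2]$.

\begin{Proposition}[Noisy Evaluations]\label{prop:noise}
Let $1<p<\infty$ and assume \textup{(A1)--(A3)}. For arbitrary $U_0,\dots,U_{N-1}\in L^p(\mu)$, let $x_{n+1}=M_{q_n}\bigl(x_n,\Pi_K(Tx_n+U_n)\bigr)$. Then
\[
\|x_N-Tx_N\|_p\lesssim\frac1{\sqrt{Q_N}}\Bigl(1+\sum_{n<N}\sqrt{Q_{n+1}}\,\|U_n\|_p\Bigr).
\]
In particular, for the schedule with $\beta=1$ and random errors with $\E\|U_n\|_p\le N^{-2}$, the expected final residual is $O(1/N)$.
\end{Proposition}

\begin{proof}
Put $U_N=0$, $y_n=\Pi_K(Tx_n+U_n)$ and $\delta_n=\|U_n\|_p+\|U_{n+1}\|_p$. Then $\|y_{n+1}-y_n\|_p\le\|v_n\|_p+\delta_n$. By \eqref{eq:supply} and Minkowski's inequality in $\mathbb R^2$,
\[
\En_{n+1}^{1/p}\le\bigl(\|v_n\|_p^p+\Gamma_n\bigr)^{1/p}+\delta_n .
\]
By \eqref{eq:propagate}, $\En_n^{1/p}\le B_n\lambda_n$, where $B_0=2$ and $B_{n+1}=\exp(C_2\xi_n)B_n+\delta_n/\lambda_{n+1}$. As $\lambda_n$ decreases, $B_N\lesssim1+\sum_{n<N}\|U_n\|_p/\lambda_{n+1}$. Since $y_N=Tx_N$, the proof ends as in Theorem~\ref{thm:main}.
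\end{proof}

This is a stability statement, and it is not optimal in sample complexity. The dual Halpern iteration tolerates larger errors \cite{Lee}. Noise that does not vanish cannot be handled merely by shrinking the step-sizes, as the next example shows.

\begin{example}[Bias from Persistent Noise]\label{ex:bias}
On $\mathbb R$, let $T\equiv\frac32$. Let $\vartheta'(t)=t^2$ on $[1,2]$, continued by its tangent lines, so that $2\le\vartheta''\le4$. Take independent symmetric errors $U_n=\pm\frac12$, step-sizes $\alpha_n=1/(n+2)$ and $x_0\in[1,2]$. The stochastic iteration of \cite{HL} reads
\[
x_{n+1}^2=(1-\alpha_n)x_n^2+\alpha_n(\tfrac32+U_n)^2 .
\]
By the strong law of large numbers, $x_n\to\sqrt{5/2}\ne\frac32$ almost surely. The almost-sure convergence theorem stated in \cite{HL} therefore needs a further hypothesis.
\end{example}

\section{Worst-Case Examples}\label{sec:lower}

In this section $\Omega=\mathbb Z/2k\mathbb Z$ carries the uniform measure, and $T$ is the cyclic shift $(Tx)(i)=x(i-1)$. It is an isometry of $K$ in every $L^p$ norm. Shifts are the standard hard instances for linear methods \cite{CC,PR}. Going once around the cycle gives
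\begin{equation}\label{eq:osc}
\|x-Tx\|_p\ge\|x-Tx\|_1\ge\frac{\max x-\min x}k\qquad(1\le p\le\infty).
\end{equation}

\begin{Definition}[Regular separable geometry]
For $L\ge0$, a function $\vartheta(x)=\sum_i\varphi_i(x(i))$ is \emph{$L$-regular} if, on $[1,2]$, each kernel $\varphi_i$ is of class $C^3$ and satisfies $\varphi_i''>0$ and $|\varphi_i'''|\le L\varphi_i''$.
\end{Definition}

Quadratic kernels are $0$-regular, and the kernel of $M_q$ is $(q-1)$-regular.

\begin{Theorem}[Lower Bound]\label{thm:lower}
Let $N\ge1$, $L_0,\dots,L_{N-1}\ge0$ and $\Lambda=\sum_{n<N}(1+L_n)$. Take $k=\lceil3\sqrt\Lambda\,\rceil$ and $x_0(i)=\frac32+\frac12\cos(\pi i/k)$. For the cyclic shift, every iteration \eqref{eq:BKM} with $\alpha_n\in[0,1]$ and $L_n$-regular $\vartheta_n$ satisfies
\[
\|x_N-Tx_N\|_p\ge\frac1{6\sqrt\Lambda}\qquad(1\le p\le\infty).
\]
The step-sizes and kernels may be chosen adaptively within these bounds.
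\end{Theorem}

\begin{proof}
Let $g=\varphi'$ for an $L$-regular kernel, and let $x,y\in[1,2]$. We first show that
\begin{equation}\label{eq:near}
\bigl|g^{-1}\bigl((1-\alpha)g(x)+\alpha g(y)\bigr)-(1-\alpha)x-\alpha y\bigr|\le\tfrac18L(y-x)^2 .
\end{equation}
This is clear if $L=0$. For $L>0$ we use the classical comparison of quasi-arithmetic means \cite[Chapter~III]{HLP}. Let $Z$ equal $y$ with probability $\alpha$ and $x$ otherwise. Since $g'(t)\exp(-Lt)$ is nonincreasing, $g(t)$ is an increasing concave function of $\exp(Lt)$. Jensen's inequality gives $g^{-1}(\E g(Z))\le L^{-1}\log\E\exp(LZ)$. Hoeffding's lemma \cite{Hoe} states that $\log\E\exp(LZ)\le L\,\E Z+L^2(y-x)^2/8$. This proves one side of \eqref{eq:near}, and reflection proves the other.

Put $\varepsilon=\pi/(2k)$. Let $z_n$ be the ordinary KM iterates \eqref{eq:KM}, with $z_0=x_0$ and the same step-sizes. Then $z_n(i)=\frac32+\frac12A_n\cos(2\varepsilon i-\phi_n)$ for some phase $\phi_n$. Each step multiplies the amplitude by $(1-4\alpha_n(1-\alpha_n)\sin^2\varepsilon)^{1/2}$, so $\cos^n\varepsilon\le A_n\le1$. In particular, neighbouring values of $z_n$ differ by at most $\varepsilon$.

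We claim that $\|x_n-z_n\|_\infty\le\delta_n:=\frac18\varepsilon^2\sum_{m<n}L_m$. Suppose that this holds at $n$. Then $x_n\le\bar z:=\min\{2,z_n+\delta_n\}\in K$, and neighbouring values of $\bar z$ differ by at most $\varepsilon$. The mean in \eqref{eq:near} is nondecreasing in both arguments. Therefore
\[
x_{n+1}\le(1-\alpha_n)\bar z+\alpha_nT\bar z+\tfrac18L_n\varepsilon^2\le z_{n+1}+\delta_{n+1}.
\]
The lower estimate follows in the same way from $\max\{1,z_n-\delta_n\}$.

Some grid point lies within angle $\varepsilon$ of the peak of the cosine, and its antipode is also a grid point. Hence
\[
\max x_N-\min x_N\ge\cos^{N+1}\varepsilon-2\delta_N\ge1-\Lambda\varepsilon^2\ge1-\frac{\pi^2}{36}\ge\frac23 .
\]
Now apply \eqref{eq:osc} and $k\le4\sqrt\Lambda$.
\end{proof}

For power means $\Lambda=Q_N$. So for each schedule covered by Theorem~\ref{thm:main} or Theorem~\ref{thm:sup}, the worst-case residual over all dimensions and all nonexpansive maps has exact order $Q_N^{-1/2}$. A single fixed $C^3$ kernel with $\varphi''>0$ on $[1,2]$ has bounded $L_n$, so it cannot improve on $N^{-1/2}$. To reach the order $1/N$, the average of the $L_n$ must be at least of order $N$.

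Finally, the usual propagation argument \cite{CC,PR} shows that $1/N$ remains the optimal order on order intervals.

\begin{example}[The Limit $1/N$]
Consider any method that leaves a coordinate unchanged as long as all residuals seen so far vanish in that coordinate. This includes \eqref{eq:BKM} with arbitrary separable geometries. It also includes every method with $x_{n+1}\in x_0+\operatorname{span}\{Tx_m-x_m:m\le n\}$, such as Halpern's. Take $k=N+1$, and let $x_0$ equal $1$ on $\{0,\dots,N\}$ and $2$ elsewhere. By induction, $x_n(i)=1$ and $x_n(k+i)=2$ for $n\le i\le N$. So $x_N$ takes both values, and \eqref{eq:osc} gives $\|x_N-Tx_N\|_p\ge1/(N+1)$.
\end{example}

\section{Conclusion and Future Directions}\label{sec:conclusion}

On order intervals of $L^p$, $1<p<\infty$, and on balls of $L^\infty$, the $N^{-1/2}$ barrier of the KM iteration can be removed by changing only the mean. For the slowly varying schedules of Theorems~\ref{thm:main} and~\ref{thm:sup}, power means have worst-case residual of exact order $(\sum_{n<N}q_n)^{-1/2}$, which reaches the optimal order $1/N$. We leave the following questions open.

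\medskip\noindent
\textsc{General Domains:} A separable geometry needs a domain that is closed under pointwise means. Does some natural sequence of Legendre functions, fixed in advance, give the order $1/N$ on the unit ball of a Hilbert space?

\medskip\noindent
\textsc{The Space $L^1$:} The dissipation in Lemma~\ref{lem:scalar} carries a factor $p-1$, so our argument gives nothing for $p=1$.

\medskip\noindent
\textsc{Constants and Intermediate Iterates:} For $p<\infty$ our constants are very large, and the optimal order is proved only at times when the exponent has returned to $2$. We do not know the best constants, or whether one schedule gives $O(1/n)$ at every iterate.

\medskip\noindent
\textsc{Persistent Noise:} It remains to be seen whether the bias in Example~\ref{ex:bias} can be corrected without losing the acceleration.

\end{document}
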